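# THE BIAS–VARIANCE FRONTIER OF LOCATION *M*-ESTIMATES ON NORMAL CONTAMINATION NEIGHBORHOODS

Claude

*Autonomous unpublished manuscript*

We consider $M$-estimates of location on the full $\varepsilon$-contamination neighborhood of a normal distribution with known scale. Fraiman, Yohai and Zamar minimized the maximum of a monotone function of the asymptotic bias and variance over odd monotone scores, under two side conditions which they checked numerically. We solve their problem with no side conditions, for every $\varepsilon<1/2$, every sample size and every lower semicontinuous monotone loss. The optimal scores form a one-parameter family which runs from the median to a Huber score. They remain optimal against odd redescending scores whose root is bounded, continuous and nondegenerate. For the trade-off between maximum bias and maximum variance, oddness is not needed either. We also show that the earlier conditions fail at every $\varepsilon$ for the variance loss, and at every $\varepsilon\ge 0.406$ for the mean squared error.

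*Key words and phrases.* $M$-estimates, asymmetric contamination, maximum bias, minimax intervals.

**1. Introduction.** Huber (1964) solved two minimax problems for the location of a contaminated normal distribution. The median has the smallest maximum bias, and a truncated linear score gives the smallest maximum variance if the contamination is symmetric. An asymmetric contamination changes the bias and the variance together, and neither result says how the two should be balanced.

Hampel (1974) and Martin and Zamar (1993) balanced the variance at the uncontaminated model against the gross error sensitivity and the maximum bias, respectively. For neighborhoods which shrink with the sample size, the minimax mean squared error is given in Rieder (1994). For a fixed neighborhood, Collins (1986) showed that the variance of a trimmed mean is largest when the contamination is placed at infinity.

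The closest work to ours is Fraiman, Yohai and Zamar (2001), hereafter FYZ. They took a general monotone function of the asymptotic bias and variance and sought the odd monotone score with the smallest maximum loss over a fixed neighborhood. Their main result, Theorem 4, finds it in a four-parameter family provided that two conditions hold. One disposes of competitors with large bias. The other says that contamination at infinity is least favorable for the candidate. FYZ verified both numerically for the length of a confidence interval, in a number of cases with $\varepsilon\le 0.35$. Ruckdeschel (2010, Section 4.4) drew attention to the second condition and reported that the method gave no answer at $n=5$, $\varepsilon=0.447$.

We remove both conditions. For each $\varepsilon<1/2$ we construct scores $\psi_t$, indexed by their maximum bias $t$, which are truncations of
$$y+\theta(t)\tanh(ty).$$
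Every lower semicontinuous monotone loss is minimized over odd scores by a member of this family, and no member can be dispensed with. The main point is that $\theta(t)\ge0$. This makes $\psi_t$ concave on $[0,\infty)$, so that contamination at infinity is least favorable. The family ends where $\theta(t)=0$, and at that point the variance bound holds for competitors of any bias. We also admit redescending competitors, under a stability assumption on the root.

The conditions of FYZ are a real restriction. We prove that they never hold for the variance loss, and that for $\varepsilon\ge0.406$ they hold for no loss which increases strictly with the variance. As in FYZ, optimality refers to an asymptotic criterion and to the class of $M$-estimates.

Section 2 gives the definitions and states the result of FYZ. The scores $\psi_t$ are constructed in Section 3, and Section 4 contains the main theorem. Section 5 treats confidence intervals. Section 6 gives lower bounds for the case of unknown scale. Proofs are deferred to the Appendix.

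**2. Definitions and background.** Since the scale is known and the estimates are translation equivariant, we take the true location to be $0$ and the scale to be $1$. The observations $y_1,\dots,y_n$ are independent with distribution $F$ in
$$\mathscr V=\mathscr V(\Phi,\varepsilon)=\{(1-\varepsilon)\Phi+\varepsilon H:\ H\text{ arbitrary}\},\qquad 0<\varepsilon<1/2 .$$
Throughout, $X$ has distribution $F$, and $Y$ has the standard normal distribution $\Phi$, with density $\phi$. We write $F^y=(1-\varepsilon)\Phi+\varepsilon\delta_y$ and
$$\kappa=\frac{\varepsilon}{1-\varepsilon},\qquad t_0=\Phi^{-1}\Big(\frac1{2(1-\varepsilon)}\Big).$$
Thus $2\Phi(t_0)-1=\kappa$, and $t_0$ is the maximum bias of the median.

An $M$-functional with score $\psi$ assigns to each $F\in\mathscr V$ a root $T(F)$ of $\mathrm E_F\psi(X-T)=0$. We call it *regular* if the following assumptions hold.

A1. $\psi$ is bounded, Lipschitz and not identically zero, it has one-sided derivatives everywhere, and $y\psi(y)\ge0$. The smaller one-sided derivative is denoted by $\psi'$.

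A2. $\mathrm E_F\psi'(X-T(F))>0$ for all $F\in\mathscr V$, and $y\mapsto T(F^y)$ is bounded and continuous.

If $\psi$ is odd and nondecreasing, the root is unique and A2 follows from A1. In particular, all the scores in the class $\mathscr C$ of FYZ, which are odd, nondecreasing and smooth except possibly at their truncation points, give regular functionals. For a redescending score, A2 excludes rules which break down or jump between roots.

The asymptotic bias is $T(F)$ and the asymptotic variance is
$$v(F,T)=\frac{\mathrm E_F\psi^2(X-T(F))}{[\mathrm E_F\psi'(X-T(F))]^2}.\tag{2.1}$$
For the median we put $v(F,T)=1/(2F'(T(F)))^2$, where $F'$ is the lower derivative. Let $B(T)=\sup_{\mathscr V}|T(F)|$ and $V(T)=\sup_{\mathscr V}v(F,T)$.

A *loss* is a lower semicontinuous function $g:[0,\infty)^2\to[0,\infty]$ which is nondecreasing in each argument. It is *strict* if $g(x_1,\cdot)$ is strictly increasing for each $x_1>0$. The problem is to minimize
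$$L_g(T)=\sup_{F\in\mathscr V}g\Big(|T(F)|,\frac{v(F,T)}n\Big).\tag{2.2}$$

Let $l_g$ be the loss evaluated at the limits of the bias and variance at $F^y$ as $y\to\infty$. FYZ take the minimizer $\psi^*$ of $l_g$ among the truncations of $a\tanh(ty)+b(y-t\tanh(ty))$, with $a,b,t\ge 0$. Their Theorem 4 states, for homogeneous $g$, that $\psi^*$ minimizes $L_g$ over $\mathscr C$ if
$$g(\bar\mu,\underline v/n)\ge l_g(\psi^*)\qquad\text{and}\qquad L_g(\psi^*)=l_g(\psi^*).\tag{2.3}$$
Here $\bar\mu=\min\{\bar t,1\}$, where $\bar t>0$ solves $\mathrm E\tanh^2(\bar t(\bar t+Y))=\kappa$, and
$$\underline v=\frac1{1-\varepsilon}\Big(1+\frac{\kappa}{[\phi(\bar\mu)+\phi(0)]^2}\Big).$$

**3. The optimal score functions.** Write $[x]_k=\max\{-k,\min\{x,k\}\}$ and
$$q(y)=q_{t,\theta}(y)=y+\theta\tanh(ty).$$
For $t>0$ consider the following equations in $\theta\ge0$ and $k>0$:
$$\mathrm E[q(t+Y)]_k=\kappa k,\tag{3.1}$$
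$$\mathrm E(|q(t+Y)|-k)^+=\kappa(k+t+\theta).\tag{3.2}$$
The first says that the score $[q]_k$ has maximum bias $t$. The second fixes the level of truncation.

LEMMA 1. *There is exactly one $t_1>0$ for which* (3.1)–(3.2) *has a solution with $\theta=0$, and $t_1>t_0$. For each $t\in(t_0,t_1]$ there is exactly one solution $(\theta(t),k(t))$, and $\theta(t)>0$ if $t<t_1$.*

For $t_0<t\le t_1$ define
$$\psi_t(y)=[\,y+\theta(t)\tanh(ty)\,]_{k(t)},\qquad W(t)=\frac1{(1-\varepsilon)\,\mathrm E\psi_t'(t+Y)},\tag{3.3}$$
and let $T_t$ be the $M$-functional with score $\psi_t$. These scores belong to $\mathscr C$. Let $T_{t_0}$ be the median and $W(t_0)=[2(1-\varepsilon)\phi(t_0)]^{-2}$. The family depends on $\varepsilon$ but not on $n$ or $g$.

THEOREM 1. (a) *For $t_0\le t\le t_1$ and $F\in\mathscr V$,*
$$|T_t(F)|\le t\qquad\text{and}\qquad v(F,T_t)\le W(t).$$
*Both are equalities at $F=F^y$ for all large $y$. Hence $L_g(T_t)=g(t,W(t)/n)$ for every loss $g$.*

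(b) *$W$ is continuous and strictly decreasing on $[t_0,t_1]$. It is continuously differentiable on $(t_0,t_1]$ and, with $Z=t+Y$,*
$$W'(t)=-2(1-\varepsilon)W^2(t)\,\theta(t)\,\mathrm E\{\psi_t(Z)(Z+t)\operatorname{sech}^2(tZ)\}.\tag{3.4}$$
*Moreover, $W'(t_1)=0$ and $W'(t)\to-\infty$ as $t\downarrow t_0$.*

**4. Minimaxity on $\mathscr V(\Phi,\varepsilon)$.** By Theorem 1(b), $g(t,W(t)/n)$ is lower semicontinuous in $t$ and so attains its minimum on $[t_0,t_1]$. Our main result is that this one-dimensional minimization solves the problem.

THEOREM 2. *Let $0<\varepsilon<1/2$ and $n\ge1$, let $g$ be any loss, and let $t^*$ minimize $g(t,W(t)/n)$ on $[t_0,t_1]$.*

(a) *For every regular $M$-functional $T$ with odd score,*
$$L_g(T)\ge L_g(T_{t^*})=g\big(t^*,W(t^*)/n\big).$$

(b) *If $g$ is strict, equality holds in* (a) *only when the score of $T$ is a positive multiple of $\psi_t$ for some minimizer $t$.*

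(c) *Every regular $M$-functional $T$, whether or not its score is odd, satisfies*
$$B(T)>t_0\qquad\text{and}\qquad V(T)\ge W(\min\{B(T),t_1\}).$$

The graph of $W$ is therefore the exact frontier between maximum bias and maximum variance. The next corollary shows that each of its points is needed. Let $G(x)=\phi(x)-x\Phi(-x)$.

COROLLARY 1. (a) *Let $t_0<b\le t_1$. Among regular $M$-functionals with $B(T)\le b$, the smallest value of $V(T)$ is $W(b)$. It is attained by $T_b$ and by no other $T_t$.*

(b) *Among all regular $M$-functionals, $V(T)$ is minimized by the Huber score $[y]_c$, where $(c,t_1)$ is the unique positive solution of*
$$2(1-\varepsilon)G(c-t)=t,\qquad 2(1-\varepsilon)G(c+t)=2\varepsilon c-(1-2\varepsilon)t.\tag{4.1}$$
*The minimum is $W(t_1)=\{(1-\varepsilon)[\Phi(c-t_1)+\Phi(c+t_1)-1]\}^{-1}$.*

Table 1 compares the two ends of the frontier with Huber's solution for symmetric contamination. The entries are rounded and play no part in the proofs.

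TABLE 1
*The ends of the frontier, and the minimax variance solution under symmetry*

| $\varepsilon$ | $t_0$ | $W(t_0)$ | $t_1$ | $W(t_1)$ | $c$ | Symmetric variance | Symmetric $c$ |
|---|---|---|---|---|---|---|---|
| 0.05 | 0.066 | 1.75 | 0.087 | 1.27 | 1.38 | 1.26 | 1.40 |
| 0.10 | 0.140 | 1.98 | 0.169 | 1.53 | 1.11 | 1.49 | 1.14 |
| 0.25 | 0.431 | 3.36 | 0.462 | 2.98 | 0.66 | 2.40 | 0.77 |

FYZ observed that their optimal scores were numerically very close to Huber scores. For smooth losses such as the mean squared error $x_1^2+x_2$, the two never coincide.

COROLLARY 2. *Suppose that the loss $g$ has continuous positive partial derivatives $g_1,g_2$ on $(0,\infty)^2$. Then $t_0<t^*<t_1$, and $t^*$ solves $ng_1+g_2W'(t)=0$, with the derivatives evaluated at $(t,W(t)/n)$. Neither the median nor any Huber score is optimal.*

The following proposition identifies cases which are covered by Theorem 2 and cannot be reached through (2.3).

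PROPOSITION 1. *For all $0<\varepsilon<1/2$ we have $\underline v<W(t_1)$. Consequently, whatever the value of $n$, no $\psi^*\in\mathscr C$ satisfies* (2.3) *in either of these cases:*

(a) *$g(x_1,x_2)=x_2$;*

(b) *$g$ is strict and $\varepsilon\ge1-1/(2\Phi(1))=0.4057\ldots$.*

**5. Robust confidence intervals.** Let $0<\alpha<1/2$. Following FYZ, define $g_\alpha$ by $g_\alpha(x_1,0)=x_1$ and
$$\Phi\Big(\frac{g_\alpha(x_1,x_2)-x_1}{\sqrt{x_2}}\Big)+\Phi\Big(\frac{g_\alpha(x_1,x_2)+x_1}{\sqrt{x_2}}\Big)-1=1-\alpha.\tag{5.1}$$
Then $L_{g_\alpha}(T)$ is the half-length of the robust asymptotic interval based on $T$. For $x_1,x_2>0$ we have $g_\alpha>x_1$, and implicit differentiation shows that both partial derivatives are positive. Theorem 2 and Corollary 2 thus give the shortest such interval among regular odd scores, for all $n$, $\varepsilon$ and $\alpha$.

The optimal score changes with $n$, whereas the coverage result of FYZ (their Theorem 3) concerns a fixed score. The next theorem supplies the required uniformity.

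THEOREM 3. *Let $\hat\mu_{n,t}$ be a measurable root of $\sum\psi_t(y_i-\mu)=0$, and let $a_n(t)=g_\alpha(t,W(t)/n)$. There is a constant $C=C(\varepsilon,\alpha)$ such that, for all $n$ and all $t\in(t_0,t_1]$,*
$$\Big|\inf_{F\in\mathscr V}P_F\big(|\hat\mu_{n,t}|\le a_n(t)\big)-(1-\alpha)\Big|\le\frac C{\sqrt n}.$$

**6. Unknown scale.** We do not solve the minimax problem for unknown scale, but the frontier gives lower bounds for two classes of scale equivariant estimates.

The first class contains the estimates in Section 5 of FYZ. Let $\psi\in\mathscr C$ be continuously differentiable and constant for large $y$. Let $\chi$ be even, continuously differentiable and nondecreasing on $[0,\infty)$, with $\chi(0)=0$ and $\chi=1$ outside a bounded interval. Fix $\beta$ with $\varepsilon<\beta<1-\varepsilon$, and let $s(F,t)$ solve $\mathrm E_F\chi((X-t)/s)=\beta$. The $S$-scale of Rousseeuw and Yohai (1984) is $S(F)=\min_ts(F,t)$, with minimizer $\widetilde T(F)$. The location $T(F)$ solves $\mathrm E_F\psi((X-T)/S(F))=0$. With $r=(X-T)/S$ and $\tilde r=(X-\widetilde T)/S$, formula (5.5) of FYZ for the asymptotic variance is
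$$v(F,\psi,\chi)=S^2\,\frac{\mathrm E_F\{\psi(r)-A(\chi(\tilde r)-\beta)\}^2}{[\mathrm E_F\psi'(r)]^2},\qquad A=\frac{\mathrm E_F\,r\psi'(r)}{\mathrm E_F\,\tilde r\chi'(\tilde r)}.\tag{6.1}$$

The second class consists of the $L$-functionals $\int F^{-1}(p)\,\nu(dp)$, where $\nu$ is a probability measure which is symmetric about $1/2$ and has compact support in $(\varepsilon,1-\varepsilon)$. Their asymptotic variance is the second moment of the influence function.

THEOREM 4. (a) *For a functional in the first class and all large $y$,*
$$T(F^y)>t_0\qquad\text{and}\qquad v(F^y,\psi,\chi)>W(\min\{T(F^y),t_1\}).$$
*Hence its loss at $F^y$ is at least $L_g(T_{t^*})$, and is larger if $g$ is strict.*

(b) *For a functional in the second class and all large $y$, the asymptotic variance at $F^y$ exceeds $W(t_1)$.*

FYZ searched over one family of $\psi$ with one fixed $\chi$. The half-lengths in their Table 4 exceed the known-scale values in their Table 3 by at most $0.009$. Given those computations, part (a) shows that no other pair $(\psi,\chi)$ of the above kind can gain more than about $0.01$ in the tabulated cases. Part (b) contrasts with symmetric contamination, under which a trimmed mean attains the minimax variance [Jaeckel (1971)].

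## APPENDIX

Write $Z=t+Y$, $\lambda(z)=\tanh(tz)$ and $d(t)=2\Phi(t)-1-\kappa$. Note that $d(t)$ has the sign of $t-t_0$. The density of $Z$ is proportional to $e^{tz}\phi(z)$. Therefore
$$\mathrm Ef(Z)=\mathrm Ef(Z)\lambda(Z)\quad\text{for odd }f\text{ of at most linear growth}.\tag{A.1}$$
In particular, for $t>0$, $\mathrm E|\lambda(Z)|=2\Phi(t)-1$ and $\mathrm EZ\lambda(Z)=t$.

We say that $(f,j)$ is *feasible at $t$* if $f$ is measurable, $j>0$, $|f|\le j$ and $\mathrm Ef(Z)=\kappa j$. For such a pair put
$$D(f)=\mathrm EYf(Z),\qquad N(f,j)=\mathrm Ef^2(Z)+\kappa j^2,\qquad w(f,j)=\frac{N(f,j)}{(1-\varepsilon)D^2(f)},$$
with $w=\infty$ if $D=0$. If $f$ is Lipschitz, integration by parts gives $D(f)=\mathrm Ef'(Z)$. If $f$ is odd and $t>0$, (A.1) gives
$$\mathrm E\{|\lambda(Z)|\,(j-f(Z)\operatorname{sign}Z)\}=j\,d(t).\tag{A.2}$$
So an odd continuous $f$ can be feasible at $t>0$ only if $t>t_0$.

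We next introduce a dual function. For $k\ge0$ let
$$\rho_k(x)=x^2-\{(|x|-k)^+\}^2=2x[x]_k-[x]_k^2,$$
$$M(t,\theta,k)=\mathrm E\rho_k(q(Z))-\kappa k^2-2\kappa(t+\theta)k,\qquad\Lambda(t,\theta)=\max_{k\ge0}M(t,\theta,k).$$
On $U=[t_0,\infty)\times[0,\infty)$ we have
$$\mathrm E|q(Z)|-\kappa(t+\theta)\ge(1-\kappa)t+\theta d(t)>0.\tag{A.3}$$
The derivative $\partial M/\partial k$ is twice the difference between the two sides of (3.2), and it decreases strictly to $-\infty$. On the open set where the left side of (A.3) is positive, the maximizer $K(t,\theta)$ is thus the unique root of (3.2). It is positive and continuous. Since $\rho_k(x)\ge2k|x|-k^2$, (A.3) also yields
$$\Lambda(t,\theta)\ge(1-\varepsilon)\{(1-\kappa)t+\theta d(t)\}^2\quad\text{on }U.\tag{A.4}$$

We use the following envelope rule. Suppose that $h(x,p)$ has a jointly continuous derivative $h_x$, and that $p(x)$ is a continuous choice of maximizers, or of minimizers, of $h(x,\cdot)$. Then $h(x,p(x))$ has derivative $h_x(x,p(x))$. This holds because its increment from $x$ to $x'$ lies between those of $h(\cdot,p(x))$ and $h(\cdot,p(x'))$.

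With $k=K(t,\theta)$ and $u=[q]_k$, define
$$R(t,\theta)=\mathrm Eu(Z)-\kappa k,\qquad Q(t,\theta)=\mathrm E\{u(Z)(Z+t)\operatorname{sech}^2(tZ)\}.$$
We have $\rho_k'(x)=2[x]_k$, and the derivative of $q_{t,\theta}(t+Y)$ in $t$ is $1+\theta(Z+t)\operatorname{sech}^2(tZ)$. The envelope rule and (A.1) therefore give
$$\frac{\partial\Lambda}{\partial\theta}=2R,\qquad\frac{\partial\Lambda}{\partial t}=2R+2\theta Q.\tag{A.5}$$
On $U$, $u(z)$ has the sign of $z$. By (A.1) again,
$$Q(t,\theta)=\mathrm E\{|u(Z)|\,(|Z|+t|\lambda(Z)|)\operatorname{sech}^2(tZ)\}>0.\tag{A.6}$$

The pointwise argument in the next lemma goes back to Hampel (1974) and is used in Lemma 3 of FYZ. We also optimize the truncation level, as is done for shrinking neighborhoods in Rieder (1994, Theorem 5.5.7).

LEMMA 2. *Let $(t,\theta)\in U$, $k=K(t,\theta)$ and $u=[q]_k$. Let $(f,j)$ be feasible at $t$, and suppose that $\theta=0$ or that $f$ is odd. Then*
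$$2D(f)-N(f,j)\le\Lambda(t,\theta)-\mathrm E(f(Z)-u(Z))^2-\kappa(j-k)^2.\tag{A.7}$$
*If $R(t,\theta)=0$, then $(u,k)$ is feasible at $t$ and $D(u)=N(u,k)=\Lambda(t,\theta)$.*

PROOF. We omit the argument $Z$. Feasibility gives $\mathrm EZf=D(f)+\kappa tj$. Under either hypothesis, $\theta\,\mathrm E\lambda f=\theta\kappa j$. Hence
$$2D(f)-N(f,j)=\mathrm E(2qf-f^2)-\kappa j^2-2\kappa(t+\theta)j.\tag{A.8}$$
Pointwise,
$$2qf-f^2=\rho_k(q)+2(q-u)(f-u)-(f-u)^2,$$
and $(q-u)(f-u)\le(|q|-k)^+(j-k)$ because $|f|\le j$. By (3.2), the right side of (A.8) is at most
$$\mathrm E\rho_k(q)+2\kappa(k+t+\theta)(j-k)-\mathrm E(f-u)^2-\kappa j^2-2\kappa(t+\theta)j,$$
which equals the right side of (A.7).

If $R=0$, then $(au,ak)$ is feasible for all $a>0$, and (A.8) gives $2D(u)-N(u,k)=\Lambda$. By (A.7), $2aD(u)-a^2N(u,k)$ is largest at $a=1$. Hence $D(u)=N(u,k)=\Lambda$. $\square$

PROOF OF LEMMA 1. By (A.2), (3.1) forces $t>t_0$. The system is then equivalent to $k=K(t,\theta)$ and $R(t,\theta)=0$. By (A.1),
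$$R(t_0,\theta)<K(t_0,\theta)\,d(t_0)=0\quad\text{for all }\theta\ge0.\tag{A.9}$$
By (A.4) and (A.5), $\Lambda(t,0)$ tends to infinity with $t$ and has derivative $2R(t,0)$. So $R(\cdot,0)$ takes positive values, and it has a zero $t_1>t_0$.

Suppose that $t$ and $t'$ are zeros of $R(\cdot,0)$, labeled so that $\Lambda(t',0)\ge\Lambda(t,0)$. Put $k'=K(t',0)$ and $f(z)=[z-t+t']_{k'}$. Then $(f,k')$ is feasible at $t$, and $2D(f)-N(f,k')=\Lambda(t',0)$ by Lemma 2. Now (A.7) with $\theta=0$ gives $f(z)=[z]_{K(t,0)}$, so $t'=t$. Thus $t_1$ is unique, and $R(t,0)<0$ on $[t_0,t_1)$.

Fix $t\in(t_0,t_1)$. By (A.5), $\Lambda(t,\cdot)$ has a negative derivative at $0$, and by (A.4) it tends to infinity. It therefore has a minimizer $\theta>0$, at which $R(t,\theta)=0$.

Finally, let $\theta,\theta'\ge0$ both solve $R(t,\cdot)=0$, with $\Lambda(t,\theta')\ge\Lambda(t,\theta)$. Apply (A.7) at $(t,\theta)$ to the score belonging to $\theta'$. It shows that the two scores coincide. Their slopes at the origin are $1+\theta t$ and $1+\theta't$, so $\theta=\theta'$. $\square$

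For $t_0<t\le t_1$ let $J(t)=\Lambda(t,\theta(t))$. Lemma 2, with $f=\psi_t$, gives
$$J(t)=D(\psi_t)=N(\psi_t,k(t))=\min_{\theta\ge0}\Lambda(t,\theta),\qquad W(t)=\frac1{(1-\varepsilon)J(t)}=w(\psi_t,k(t)).\tag{A.10}$$

PROOF OF THEOREM 1. (a) We follow the argument used for Huber scores in Lemma 8 of FYZ. Let $t>t_0$, $k=k(t)$ and $s=T_t(F)$. The estimating equation gives $(1-\varepsilon)|\mathrm E\psi_t(Y-s)|\le\varepsilon k$, that is,
$$\mathrm E\psi_t(|s|+Y)\le\kappa k=\mathrm E\psi_t(t+Y).$$
The left side is strictly increasing in $|s|$, so $|s|\le t$.

Since $\theta(t)\ge0$, the function $q'(y)=1+\theta(t)\,t\operatorname{sech}^2(ty)$ is positive and nonincreasing in $|y|$. Thus $\psi_t'$ is even, nonnegative and nonincreasing in $|y|$, while $\psi_t^2$ is even and nondecreasing in $|y|$. Also, $|Y-s|$ increases stochastically with $|s|$. It follows that
$$\mathrm E_F\psi_t^2(X-s)\le(1-\varepsilon)N(\psi_t,k),\qquad\mathrm E_F\psi_t'(X-s)\ge(1-\varepsilon)D(\psi_t),$$
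and (A.10) gives $v(F,T_t)\le W(t)$. If $F=F^y$ and $q(y-t)>k$, then $s=t$ and both inequalities are equalities.

The median $s$ of $F$ satisfies $(1-\varepsilon)\Phi(|s|)\le1/2$. So $|s|\le t_0$ and $F'(s)\ge(1-\varepsilon)\phi(t_0)$, with equalities at $F^y$ for $y>t_0$.

(b) Since $J(t)\le\Lambda(t,0)$, (A.4) shows that $\theta(t)$ is locally bounded on $(t_0,t_1]$. It is the unique zero of $R(t,\cdot)$ and $R$ is continuous, so $\theta(t)$ is continuous. The envelope rule, (A.10) and (A.5) now give
$$J'(t)=2\theta(t)Q(t,\theta(t)).$$
This proves (3.4). By (A.6) and Lemma 1, $W'<0$ on $(t_0,t_1)$ and $W'(t_1)=0$.

Let $t\downarrow t_0$ and put $f_t=\psi_t/k(t)$. For $z>0$, (A.2) and monotonicity give
$$(1-f_t(z))\,\mathrm E\{|\lambda(Z)|I(|Z|\le z)\}\le d(t)\to0.$$
Hence $f_t\to\operatorname{sign}$ pointwise. By dominated convergence, $D(f_t)\to2\phi(t_0)$ and $N(f_t,1)\to1+\kappa$, so that $W(t)=w(f_t,1)\to W(t_0)$.

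By (A.10), $k(t)=D(f_t)/N(f_t,1)$, which has a positive limit. By (A.6), so does $Q(t,\theta(t))$. Finally $\theta(t)\to\infty$, because a finite limit point would contradict (A.9). Therefore $W'(t)\to-\infty$. $\square$

LEMMA 3. *Let $(f,j)$ be feasible at a real number $t$, with $D(f)\ge0$.*

(a) *$w(f,j)\ge W(t_1)$. Equality requires $f(t+\cdot)$ to be a positive multiple of $\psi_{t_1}(t_1+\cdot)$ almost everywhere.*

(b) *If $t>0$ and $f$ is odd and continuous, then $t>t_0$ and $w(f,j)\ge W(\min\{t,t_1\})$. Equality requires that $t\le t_1$ and that $f$ be a positive multiple of $\psi_t$.*

PROOF. In (b), $t>t_0$ by (A.2). For the remaining claims we may assume $D(f)>0$. Multiplying $(f,j)$ by a positive constant leaves $w$ unchanged, so we may also assume $D(f)=N(f,j)$. Then
$$2D(f)-N(f,j)=\frac1{(1-\varepsilon)w(f,j)}.$$

For (a), the pair $(f(\cdot+t-t_1),j)$ is feasible at $t_1$ with the same $D$ and $N$. Apply (A.7) at $(t_1,0)$, where oddness is not required, and use (A.10).

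For (b) with $t\le t_1$, apply (A.7) at $(t,\theta(t))$. For $t>t_1$, use (a). In that case equality is impossible, since $f(0)=0$ whereas $\psi_{t_1}(t_1-t)\ne0$. $\square$

The next lemma produces, for any regular functional, a substitute for contamination at infinity.

LEMMA 4. *Let $T$ be regular with score $\psi$, and put $j_+=\sup\psi$ and $j_-=-\inf\psi$. There are numbers $s_-<s_+$ in $[-B(T),B(T)]$ such that*
$$\mathrm E\psi(Y-s_\pm)=\mp\kappa j_\pm,\qquad D_\pm:=\mathrm EY\psi(Y-s_\pm)\ge0.$$
*Put $N_\pm=\mathrm E\psi^2(Y-s_\pm)+\kappa j_\pm^2$ and $w_\pm=N_\pm/((1-\varepsilon)D_\pm^2)$. Then for every loss $g$,*
$$L_g(T)\ge g(|s_\pm|,w/n)\quad\text{for all finite }w\in[0,w_\pm].\tag{A.11}$$
*If $\psi$ is odd, then $s_+>0$.*

PROOF. The estimating equation has a root, so $\psi$ takes both signs and $j_\pm>0$. Let $x_m$ maximize $\psi(x)-x/m$ over $x\ge0$. Then $\psi(x_m)\to j_+$. The right derivative of $\psi$ at $x_m$ is at most $1/m$, and hence $\psi'(x_m)\le1/m$.

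By A2, the function $y-T(F^y)$ is continuous and takes every real value. Choose $y$ so that it equals $x_m$, and write $F_m=F^y$ and $s_m=T(F_m)$. Then
$$(1-\varepsilon)\mathrm E\psi(Y-s_m)+\varepsilon\psi(x_m)=0$$
and
$$0<\mathrm E_{F_m}\psi'(X-s_m)\le(1-\varepsilon)\mathrm EY\psi(Y-s_m)+\varepsilon/m.$$
Along a subsequence $s_m$ converges to some $s_+$. In the limit, $\mathrm E\psi(Y-s_+)=-\kappa j_+$ and $D_+\ge0$. The numerator of $v(F_m,T)$ tends to $(1-\varepsilon)N_+>0$, so $\liminf v(F_m,T)\ge w_+$. For finite $w\le w_+$ we thus have $\min\{v(F_m,T),w\}\to w$, and (A.11) follows from the monotonicity and lower semicontinuity of $g$.

The point $s_-$ is obtained in the same way, by maximizing $-\psi(x)+x/m$ over $x\le0$ and using the left derivative.

Finally, the function
$$e^{s^2/2}\,\mathrm E\psi(Y-s)=\int\psi(x)e^{-sx}\phi(x)\,dx$$
is strictly decreasing in $s$, because $x\psi(x)\ge0$. It is positive at $s_-$ and negative at $s_+$, and it vanishes at $0$ if $\psi$ is odd. This gives the remaining claims. $\square$

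PROOF OF THEOREM 2. Suppose first that $\psi$ is odd. By Lemma 4 and the symmetry of $Y$, the pair $(\psi,j_+)$ is feasible at $s_+>0$, with $D(\psi)=D_+$ and $w(\psi,j_+)=w_+$. Put $t=\min\{s_+,t_1\}$. Lemma 3(b) gives $t>t_0$ and $w_+\ge W(t)$. By (A.11) and Theorem 1(a),
$$L_g(T)\ge g(s_+,W(t)/n)\ge g(t,W(t)/n)\ge g(t^*,W(t^*)/n)=L_g(T_{t^*}).$$
This proves (a).

If $g$ is strict and $w_+>W(t)$, then (A.11) makes the first inequality strict. Equality throughout therefore requires that $w_+=W(t)$ and that $t$ be a minimizer. Part (b) now follows from Lemma 3(b).

For (c), let $\psi$ be general and put
$$\tau=\frac{s_+-s_-}2,\qquad s=\frac{s_++s_-}2,\qquad j=\frac{j_++j_-}2,\qquad f(z)=\frac{\psi(z-s)-\psi(-z-s)}2.$$
Then $0<\tau\le B(T)$, the function $f$ is odd and continuous, $|f|\le j$, and
$$f(\tau+Y)=\tfrac12\{\psi(Y-s_-)-\psi(-Y-s_+)\}.$$
Hence $(f,j)$ is feasible at $\tau$ with $D(f)=(D_++D_-)/2$, and so $\tau>t_0$.

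We may assume $V(T)<\infty$. Taking $g=x_2$ in (A.11) gives $w_\pm\le V(T)$. By the triangle inequality,
$$\sqrt{N(f,j)}\le\tfrac12\big(\sqrt{N_+}+\sqrt{N_-}\big)\le\sqrt{(1-\varepsilon)V(T)}\;D(f).$$
Lemma 3(b) and the monotonicity of $W$ give
$$V(T)\ge w(f,j)\ge W(\min\{\tau,t_1\})\ge W(\min\{B(T),t_1\}).\qquad\square$$

PROOF OF COROLLARY 1. The optimality statements follow from Theorems 1 and 2(c). Since $G(x)=\mathrm E(Y-x)^+$, equations (3.1) and (3.2) with $\theta=0$ and $k=c$ read
$$t-G(c-t)+G(c+t)=\kappa c,\qquad G(c-t)+G(c+t)=\kappa(c+t).$$
These are equivalent to (4.1). Uniqueness follows from Lemma 1, and the value of $W(t_1)$ from (3.3). $\square$

PROOF OF COROLLARY 2. The function $g(t,W(t)/n)$ is continuous on $[t_0,t_1]$. By Theorem 1(b), its derivative $g_1+g_2W'/n$ tends to $-\infty$ at $t_0$ and is positive at $t_1$. Every minimizer is thus an interior stationary point. At such a point $\theta(t)>0$, so $\psi_t$ is not linear near the origin. Theorem 2(b) completes the proof. $\square$

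PROOF OF PROPOSITION 1. Let $\xi=\psi_{t_1}(t_1+Y)/k(t_1)$ and $D=\mathrm EY\xi>0$. Then $|\xi|\le1$ and $\mathrm E\xi=\kappa$. Bessel's inequality gives $\mathrm E\xi^2\ge\kappa^2+D^2$. Also,
$$D=\mathrm E(Y+t_0)\xi-t_0\kappa\le\mathrm E|Y+t_0|-t_0\kappa=2\phi(t_0).$$
Therefore
$$(1-\varepsilon)W(t_1)=\frac{\mathrm E\xi^2+\kappa}{D^2}\ge1+\frac{\kappa(1+\kappa)e^{t_0^2}}{4\phi^2(0)}.$$

At $t=\bar t$, the Cauchy–Schwarz inequality gives
$$\kappa=\mathrm E\lambda^2(Z)\ge\frac{(\mathrm EZ\lambda(Z))^2}{\mathrm EZ^2}=\frac{\bar t^2}{1+\bar t^2}\ge\frac{\bar\mu^2}2.$$
Thus $[\phi(\bar\mu)+\phi(0)]^2\ge4\phi(\bar\mu)\phi(0)\ge4\phi^2(0)e^{-\kappa}$, and
$$(1-\varepsilon)\underline v\le1+\frac{\kappa e^\kappa}{4\phi^2(0)}.$$
Since $t_0\ge\kappa/(2\phi(0))>\kappa$ and $\log(1+\kappa)\ge\kappa-\kappa^2/2$, we have $(1+\kappa)e^{t_0^2}>e^\kappa$. Hence $\underline v<W(t_1)$.

If $\psi^*\in\mathscr C$ satisfied (2.3), Theorem 2(a) would give
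$$g(\bar\mu,\underline v/n)\ge L_g(\psi^*)\ge g(t_0,W(t_1)/n).$$
This is false in case (a). It is also false in case (b), where $t_0\ge1\ge\bar\mu$. $\square$

PROOF OF THEOREM 3. It suffices to consider large $n$. All remainders below are uniform in $t$. Write $f=\psi_t/k(t)$, $a=a_n(t)$ and $z=\Phi^{-1}(1-\alpha)$. Since $a>t>t_0$ and $W(t)\le W(t_0)$, the second term in (5.1) is exponentially close to $1$. Therefore
$$a=t+z\sqrt{W(t)/n}+O(1/n).$$
Let
$$\eta(s)=(1-\varepsilon)\mathrm Ef(s+Y)-\varepsilon,\qquad\sigma^2(s)=(1-\varepsilon)\mathrm Ef^2(s+Y)+\varepsilon-\eta^2(s).$$
Because $|f|\le1$, differentiation of the normal density shows that $\eta'$, $\eta''$ and $(\sigma^2)'$ are bounded by absolute constants. Moreover, $\eta(t)=0$, $\sigma^2(t)\ge\varepsilon$ and $\sigma(t)/\eta'(t)=\sqrt{W(t)}$. Taylor's formula gives
$$\sqrt n\,\eta(a)/\sigma(a)=z+O(n^{-1/2}).$$

Put $S_n=\sum f(y_i-a)$. By monotonicity,
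$$\{S_n>0\}\subset\{\hat\mu_{n,t}>a\}\subset\{S_n\ge0\}.$$
The summands are stochastically largest under $F^y$ with $y$ large, and they then have mean $-\eta(a)$ and variance $\sigma^2(a)$. The Berry–Esseen theorem yields
$$\sup_{F\in\mathscr V}P_F(\hat\mu_{n,t}>a)=\alpha+O(n^{-1/2}).$$
The same holds for the event $\hat\mu_{n,t}<-a$.

For any $F\in\mathscr V$,
$$\mathrm E_Ff(X+a)-\mathrm E_Ff(X-a)\ge2(1-\varepsilon)\mathrm Ef(a+Y)\ge2\varepsilon.$$
Thus $\mathrm E_Ff(X-a)\le-\varepsilon$ or $\mathrm E_Ff(X+a)\ge\varepsilon$. By Hoeffding's inequality, one of the two tail probabilities is at most $e^{-n\varepsilon^2/2}$. The supremum of their sum is therefore $\alpha+O(n^{-1/2})$. $\square$

PROOF OF THEOREM 4. (a) Let $s_0$ solve $(1-\varepsilon)\mathrm E\chi(Y/s_0)+\varepsilon=\beta$. For large $y$ we have $s(F^y,0)=s_0$. We claim that also $\mathrm E_{F^y}\chi((X-t)/s_0)>\beta$ for every $t\neq0$. If $\chi((y-t)/s_0)=1$, this holds because $\mathrm E\chi((Y-t)/s_0)$ increases strictly with $|t|$. Otherwise $t$ is within a fixed distance of $y$, and the normal part alone is close to $1-\varepsilon>\beta$. Hence $S(F^y)=s_0$ and $\widetilde T(F^y)=0$.

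Put $f(x)=\psi(x/s_0)$ and $j=\sup f$, and let $\tau>0$ solve $\mathrm Ef(\tau+Y)=\kappa j$. Then $(f,j)$ is feasible at $\tau$, and $T(F^y)=\tau$ for large $y$.

The denominator of $A$ in (6.1) is positive. Its numerator is $-(1-\varepsilon)\mathrm EZf'(Z)$ with $Z=\tau+Y$, which is negative by (A.1). So $A<0$. The function $\omega(x)=1-\chi(x/s_0)$ is even and nonnegative, and it vanishes at $y$. Therefore
$$\mathrm E_{F^y}f(X-\tau)\omega(X)=\tfrac12(1-\varepsilon)\mathrm E\{(f(Y-\tau)-f(Y+\tau))\,\omega(Y)\}\le0.$$
Since $\mathrm E_{F^y}f(X-\tau)=0$ and $\mathrm E_{F^y}\omega(X)=1-\beta$, the expectation in the numerator of (6.1) equals
$$\mathrm E_{F^y}f^2(X-\tau)+2A\,\mathrm E_{F^y}f(X-\tau)\omega(X)+A^2\operatorname{Var}_{F^y}\omega(X).$$
This exceeds its first term, which is $(1-\varepsilon)N(f,j)$. Also, $\mathrm E_{F^y}\psi'(r)=s_0(1-\varepsilon)D(f)$. Thus $v(F^y,\psi,\chi)>w(f,j)$, and Lemma 3(b) applies.

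(b) For large $y$ and $p$ in the support of $\nu$, the $p$-quantile of $F^y$ is $x_p=\Phi^{-1}(p/(1-\varepsilon))$. The influence function is
$$h(x)=\int\frac{p-I(x\le x_p)}{(1-\varepsilon)\phi(x_p)}\,\nu(dp).$$
It is nondecreasing and equals $j=h(\infty)$ at $y$. For $p>1/2$ we have $x_p>|x_{1-p}|$, because $\Phi(x_p)+\Phi(x_{1-p})>1$. The symmetry of $\nu$ then gives
$$h(\infty)+h(-\infty)=\int\frac{2p-1}{(1-\varepsilon)\phi(x_p)}\,\nu(dp)\ge0,$$
with equality only if $\nu=\delta_{1/2}$. In particular, $|h|\le j$.

Direct integration gives $\mathrm Eh(Y)=-\kappa j$ and $\mathrm EYh(Y)=1/(1-\varepsilon)$. With $f(x)=-h(-x)$, the pair $(f,j)$ is thus feasible at $0$, and $\mathrm E_{F^y}h^2(X)=w(f,j)$. By Lemma 3(a), this is at least $W(t_1)$.

Equality would make $h$ a multiple of a translated Huber score almost everywhere. Then $h(\infty)+h(-\infty)=0$, so $\nu=\delta_{1/2}$. But in that case $h$ takes only two values, a contradiction. $\square$
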